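# The Sequential Pareto Frontier of LLM Test-Time Compute: Exact Large-Budget Rates Under Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting over repeated rollouts makes a large language model more accurate, at a cost in tokens. Wang, Zhu and Hu (2026) found the exponential rate at which accuracy approaches its ceiling under an entropic-risk token budget. Their policies know each query completely and commit to a rollout count and a voting rule before sampling, and they leave sequential stopping open. We determine the optimal error exponent on solvable queries when both decisions may depend on the rollouts and the policy sees only a signal about the query. The result covers infinite query populations and token costs correlated with the answers. An explicit rule attains the exponent: stop when the posterior error falls below the priced cost already incurred. With the correct answer hidden, this exponent is at least the committed one, and it can be larger by an arbitrary factor. For self-consistency with a common length law and solvable queries, a policy that knows nothing about the query strictly beats the committed oracle. On hard populations it matches a sequential policy that knows the answer. With full information we also find the exact rate of convergence to the sequential accuracy ceiling, which unsolvable queries can determine.

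## 1 Introduction

A common way to spend test-time compute is to sample several rollouts and let them vote, by plain majority (self-consistency; Wang et al., 2023) or with score-dependent weights (Taubenfeld et al., 2025). Each rollout is paid for in tokens. The best accuracy at each budget traces a Pareto frontier, whose large-budget behavior tells a deployer what further tokens are worth.

**Prior work on committed policies.** Wang, Zhu and Hu (2026), henceforth WZH, study this frontier for Boltzmann weighted votes. Their large-budget law (Theorem 3 of the conference version, Theorem 4 on arXiv) says that the gap to the ceiling at budget $b$ is $e^{-r^{\rm ad}b(1+o(1))}$, under four regularity conditions. The rate $r^{\rm ad}$ is the smallest ratio, over solvable queries, of error decay per rollout to risk-adjusted rollout length. The policies fix their actions in advance, knowing the query's rollout law and correct answer.

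**Sequential stopping.** Adaptive methods in use watch the rollouts and decide when to stop, with limited knowledge of the query (Aggarwal et al., 2023; Li et al., 2024). So does the deployed algorithm of WZH, who note that their guarantees do not cover it and leave its analysis open. Rates for a mean rollout count (Jain et al., 2022; Huang et al., 2026) do not settle the matter, because an entropic-risk budget is spent mostly on exponentially rare long runs. We therefore ask:

*How fast can the error fall with **the token budget** when a policy **stops sequentially** and has only **partial information** about the query?*

| Line of work | stopping | decision | budget | known to the policy |
|---|---|---|---|---|
| Jain et al. (2022); Huang et al. (2026) | sequential | majority vote | mean count | nothing, or a prior on frequencies |
| Lalitha & Javidi (2020) | sequential | two simple hypotheses | cap and tail of the count | both laws |
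| WZH | committed | Boltzmann vote | entropic risk of tokens | the query |
| This paper | sequential | Boltzmann vote | entropic risk of tokens | a signal about the query |

Table 1: Settings in which the optimal rate is known.

We make three contributions.

First, we prove the large-budget law for sequential policies, with an explicit stopping rule and a matching converse (Theorem 1). We also show that the committed law needs much less regularity than WZH assume (Proposition 1).

Second, we compare the two laws. The sequential rate dominates $r^{\rm ad}$ even with the correct answer hidden (Theorem 2). For self-consistency we give closed forms and show that the improvement is unbounded (Theorem 3).

Third, under full information we determine the whole gap to the sequential ceiling, unsolvable queries included (Theorem 4).

## 2 Why Stopping Should Adapt to the Rollouts

### 2.1 Rollouts and the weighted vote

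We use the rollout model of WZH. A query $q\sim\mathcal Q$ has a correct answer $a^*(q)$ in a set $\mathcal A$ of finite size $K\ge2$. Given $q$, the rollouts $Z_i=(\ell_i,\phi_i,a_i)$ are i.i.d. with law $P_q$. Their components are a length $\ell_i\in\{1,2,\dots\}$, a score $\phi_i\in[0,1]$ and an answer, with arbitrary dependence among the three. All spaces are standard Borel, and $P_q$ and $a^*(q)$ are measurable in $q$. Write $L_n=\sum_{i\le n}\ell_i$ and $\widehat\nu_n=\sum_{i\le n}\delta_{Z_i}$.

Fix $0\le\tau_{\max}<\infty$. For a finite measure $\xi$ on rollouts and a temperature $\tau\in[0,\tau_{\max}]$, the weight and margin of an answer are

$$w_\tau(a;\xi):=\int e^{\tau\phi}\mathbf 1\{a'=a\}\,d\xi(\ell,\phi,a'),\qquad \Delta_\tau(a;\xi):=w_\tau(a;\xi)-\max_{a'\ne a}w_\tau(a';\xi).$$

The Boltzmann vote $\widehat a_\tau(n)$ maximizes $w_\tau(\cdot\,;\widehat\nu_n)$. As in WZH, ties are broken by a fixed order, preceded at $\tau=0$ by total score. Self-consistency is the case $\tau=0$.

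### 2.2 Committed and sequential policies

**Definition 2.1 (Policies).** A *committed policy* chooses $(\tau,N)$ from $q$ and an independent random seed. Given a measurable *signal* $s(q)$, let $\mathcal F_n$ be generated by the signal, the seed and $Z_1,\dots,Z_n$. A *sequential policy* chooses a stopping time $N\ge1$ of $(\mathcal F_n)$ and an $\mathcal F_N$-measurable temperature $\tau$. Both return $\widehat a=\widehat a_\tau(N)$.

Policies may depend on the population and the budget. The signal could be an embedding or a difficulty label. Three cases serve as references.

- The *full signal* $s(q)=q$ is the information used in WZH.
- The *label-blind signal* hides the correct answer. We replace $q$ by $(q,\sigma)$, where an independent uniform permutation $\sigma$ renames all answers, including the correct one. Only $q$ is revealed.
- The *empty signal* is constant.

### 2.3 Electable answers and solvable queries

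**Definition 2.2 (Electable answers).** The answers *electable* under $\xi$, and the *solvable* queries, are

$$\mathcal W(\xi):=\{a:\max_\tau\Delta_\tau(a;\xi)>0\},\qquad \mathcal C:=\{q:a^*(q)\in\mathcal W(P_q)\}.$$

By the consistency criterion of WZH, $\mathcal C$ is their set $\mathcal C^{\rm ad}$. We assume $\mathcal Q(\mathcal C)>0$. A policy stopping at time $n$ can return exactly the answers in $\mathcal V_n:=\{\widehat a_\tau(n):\tau\in[0,\tau_{\max}]\}$, and

$$a\in\mathcal W(\widehat\nu_n)\ \Longrightarrow\ a\in\mathcal V_n\ \Longrightarrow\ \max_\tau\Delta_\tau(a;\widehat\nu_n)\ge0. \tag{1}$$

There are thus two reasons to keep sampling. The correct answer may still be uncertain, or no temperature may yet elect it.

## 3 Optimal Stopping under an Entropic-Risk Token Budget

### 3.1 The budget and the committed benchmark

Fix $\gamma>0$. A policy is *feasible* at budget $b$ if $\mathbb E[e^{\gamma L_N}]\le e^{\gamma b}$, averaging over the query as well. Put

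$$M(q):=\mathbb E[e^{\gamma\ell_1}\mid q],\qquad \ell_\gamma(q):=\tfrac1\gamma\log M(q),\qquad b_{\min}:=\tfrac1\gamma\log\mathbb E[M(q)].$$

Let $G^{\rm com}(b)$ and $G^{\rm seq}(b)$ be the infima of $\mathbb P[q\in\mathcal C,\ \widehat a\ne a^*(q)]$ over feasible committed and sequential policies. Let $R^{\rm ad}(b)$ and $R^{\rm seq}(b)$ be the corresponding suprema of overall accuracy. With $D$ denoting relative entropy, the rates of WZH are

$$I_\tau(q):=\inf\{D(\nu\|P_q):\Delta_\tau(a^*(q);\nu)\le0\},\qquad I^{\rm ad}(q):=\sup_\tau I_\tau(q),\qquad r^{\rm ad}:=\operatorname*{ess\,inf}_{q\in\mathcal C}\frac{I^{\rm ad}(q)}{\ell_\gamma(q)}.$$

The letter $\nu$ always denotes a probability law on rollouts.

**Proposition 1 (Committed law under a moment condition).** *If $\mathbb E[M(q)]<\infty$, then $G^{\rm com}(b)\le(K-1)e^{-r^{\rm ad}(b-b_{\min})}$ for all $b>b_{\min}$, and $-\frac1b\log G^{\rm com}(b)\to r^{\rm ad}\in[0,\infty]$.*

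Condition (L3) of WZH asks that unsolvable queries attain their best committed accuracy at finite total cost. Under it, the gap to their ceiling $R^{\infty,\rm ad}$ lies between $G^{\rm com}(b)$ and $G^{\rm com}(b-o(1))$. Proposition 1 therefore contains their law. It drops their conditions (L2) and (L4), which require a positive minimal rate and uniform asymptotics, and it weakens their cost bound (L1).

### 3.2 What sets the speed of the sequential frontier

For a finite measure $V$ we keep the notation $D(\nu\|V)=\int\log(d\nu/dV)\,d\nu$, which is $+\infty$ unless $\nu\ll V$. Define the *effective length* of $\nu$ on $q$ by

$$c(\nu;q):=-\tfrac1\gamma D(\nu\|e^{\gamma\ell}P_q)=\mathbb E_\nu[\ell]-\tfrac1\gamma D(\nu\|P_q),$$

where the second form holds when $D(\nu\|P_q)<\infty$. Its maximum over $\nu$ is $\ell_\gamma(q)$, attained at the tilted law $\widetilde P_q:=e^{\gamma\ell}P_q/M(q)$.

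Two solvable queries $q_1,q_2$, possibly equal, *conflict at $\nu$* if $a^*(q_1)\ne a^*(q_2)$ or $a^*(q_1)\notin\mathcal W(\nu)$. For any query $q_0$, set

$$r(q_0,q_1,q_2):=\inf\left\{\frac{\max_{j=1,2}D(\nu\|P_{q_j})}{c(\nu;q_0)}:\ q_1,q_2\text{ conflict at }\nu,\ c(\nu;q_0)>0\right\}, \tag{2}$$

with $\inf\emptyset=\infty$. The ***sequential exchange rate*** is

$$r^{\rm seq}:=\sup_{\mathcal Q(\Omega)=1}\ \inf\big\{r(q_0,q_1,q_2):\ q_0\in\Omega,\ \ q_1,q_2\in\Omega\cap\mathcal C,\ \ s(q_0)=s(q_1)=s(q_2)\big\}.$$

The supremum only discards null sets. All essential infima below are read in the same way.

Informally, $n$ rollouts that look like $\nu$ add about $e^{\gamma nc(\nu;q_0)}$ to the cost, so a policy can follow them for only $b/c(\nu;q_0)$ steps. It then errs on $q_1$ or on $q_2$. The committed rate takes one worst-case law for the error and another for the cost. In (2), a single law must do both.

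**Assumption 1.**

- (A1) $M(q)\le m_+<\infty$ for all $q$.
- (A2) For each $\epsilon>0$ there is $m(\epsilon)<\infty$ such that, for every signal value, the queries with that signal are bracketed by at most $m(\epsilon)$ finite measures. Here $U$ *brackets* $q$ if $P_q\le U$ and $\int e^{\gamma\ell}\,d(U-P_q)\le\epsilon$.

Condition (A1) is (L1) of WZH. Condition (A2) is automatic for the full signal ($m=1$) and the label-blind signal ($m=K!$). It holds for every signal when lengths are capped and scores lie in a fixed finite set, by rounding probabilities upward.

The ***break-even rule*** at price $\lambda>0$ computes the posterior risk $\psi_n$ and stops at time $N$, where

$$\psi_n:=\min_{a\in\mathcal V_n}\mathbb P[q\in\mathcal C,\ a^*(q)\ne a\mid\mathcal F_n],\qquad N:=\min\{n\ge1:\psi_n\le\lambda e^{\gamma L_n}\}. \tag{3}$$

It votes at a temperature that returns a minimizing answer.

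**Theorem 1 (Sequential large-budget law).** *Under Assumption 1,*

$$\lim_{b\to\infty}-\tfrac1b\log G^{\rm seq}(b)=r^{\rm seq}\in[0,\infty].$$

*For each $0<\rho<r^{\rm seq}$ and all large $b$, the break-even rule with $\lambda=e^{-(\gamma+\rho)b}$ is feasible and satisfies $\mathbb P[q\in\mathcal C,\ \widehat a\ne a^*(q)]\le e^{-\rho b}$.*

If all queries are solvable, $G^{\rm seq}(b)=1-R^{\rm seq}(b)$ is the whole gap. Under the hypotheses of WZH, a label-blind policy can keep their committed actions on unsolvable queries. Hence $R^{\infty,\rm ad}-R^{\rm seq}(b)\le G^{\rm seq}(b-o(1))$, and their ceiling is approached at rate at least $r^{\rm seq}$.

### 3.3 Sequential stopping dominates the committed oracle

**Theorem 2 (Domination without the answer).** *Assume (A1) and use the label-blind signal. Then $r^{\rm seq}\ge r^{\rm ad}$. The inequality is strict if $\mathcal Q$ has finite support, $r^{\rm ad}<\infty$, and for each solvable $q$ the law $\widetilde P_q$ has a unique vote winner at some temperature maximizing $I_\tau(q)$.*

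The last condition only excludes an exact tie.

For closed forms, consider the *self-consistency model*. Here $\tau_{\max}=0$, every query is solvable, and $P_q=\mu_0\otimes p_q$. The law $\mu_0$ of length and score is common to all queries, while the answer laws $p_q$ vary. Let $\Lambda(x):=\log\mathbb E[e^{x\ell_1}]$, with $\Lambda(\gamma)<\infty$. Assumption 1 holds for every signal, by rounding $p_q$ upward. If $p_1>p_2$ are the two largest entries of $p_q$, then $e^{-I_0(q)}=1-(\sqrt{p_1}-\sqrt{p_2})^2$.

Suppose $I:=\operatorname{ess\,inf}_qI_0(q)\in(0,\infty)$, so that $r^{\rm ad}=\gamma I/\Lambda(\gamma)$. If $I<\Lambda(\gamma)$, put $r^*:=\gamma J/(\gamma-J)$, where $\Lambda(J)=I$. Otherwise put $r^*:=\infty$.

**Theorem 3 (Self-consistency).** *In this model the following hold.*

*(i) For every signal, $r^{\rm ad}<\min\{r^*,2r^{\rm ad}\}\le r^{\rm seq}\le r^*$.*

*(ii) If $I\le\Lambda(\gamma/2)$, then $r^{\rm seq}=r^*$ for every signal.*

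*(iii) For one query with $p_2>0$ and the label-blind signal, $r^{\rm seq}=\gamma\alpha/(1-\alpha)$, where $\alpha\in(0,1)$ is the unique solution of*

$$e^{\Lambda(\alpha\gamma)}\big(1-p_1-p_2+p_1^{\bar\alpha}p_2^{1-\bar\alpha}+p_1^{1-\bar\alpha}p_2^{\bar\alpha}\big)=1,\qquad\bar\alpha:=\max\{\alpha,\tfrac12\}. \tag{4}$$

By (ii), when the hardest queries are hard enough, the empty and full signals give the same rate. As $I\to0$, the ratio $r^{\rm seq}/r^{\rm ad}$ tends to $\ell_\gamma/\mathbb E[\ell_1]$. This limit is unbounded over length laws. If $\ell_1=m$ with probability $1/m$ and $\ell_1=1$ otherwise, then $\mathbb E[\ell_1]<2$ while $\ell_\gamma\ge m-\gamma^{-1}\log m$.

With unit lengths and $\gamma\to0$, the rate in (iii) tends to $(p_1-p_2)\log(p_1/p_2)$. This is the constant that Huang et al. (2026) obtain for the mean count.

### 3.4 The sequential ceiling and the unsolvable queries

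With the full signal, a policy can also profit from a chance lead on an unsolvable query. Let $T:=\inf\{n\ge1:a^*(q)\in\mathcal V_n\}$. A correct output requires $T\le N$, and stopping at $\min\{T,n\}$ has finite cost under (A1). The ceiling is therefore

$$R^{\infty,\rm seq}:=\lim_{b\to\infty}R^{\rm seq}(b)=\mathbb P[T<\infty]\ \ge\ R^{\infty,\rm ad}.$$

For a finite measure $\xi$ of mass $|\xi|$, let $\mathcal D_q(\xi):=|\xi|\,D(\xi/|\xi|\,\|\,P_q)$, with $\mathcal D_q(0)=0$. Define the *comeback cost* and the per-query rate

$$\kappa(\nu;q):=\inf\{\mathcal D_q(\xi):a^*(q)\in\mathcal W(\nu+\xi)\},\qquad r^{\rm full}(q):=\inf_{\substack{\nu:\ a^*(q)\notin\mathcal W(\nu)\\ c(\nu;q)>0}}\frac{D(\nu\|P_q)+\kappa(\nu;q)}{c(\nu;q)}.$$

**Theorem 4 (Gap to the sequential ceiling).** *Under (A1) and the full signal,*

$$\lim_{b\to\infty}-\tfrac1b\log\big(R^{\infty,\rm seq}-R^{\rm seq}(b)\big)=\operatorname*{ess\,inf}_{q\sim\mathcal Q}r^{\rm full}(q).$$

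For solvable $q$, a large multiple $\xi$ of $P_q$ gives $\kappa=0$, so $r^{\rm full}(q)=r(q,q,q)$. The infimum, however, runs over all queries. Take $\tau_{\max}=0$, unit lengths and two answers, with the correct one having probability $p<\frac12$. Choosing $\nu=P_q$ and taking $\xi$ proportional to the swapped law gives $r^{\rm full}(q)\le(1-2p)\log\frac{1-p}p$. This vanishes as $p\uparrow\frac12$, so a barely unsolvable query can set the rate of the whole frontier.

## 4 Related Work

**Sequential voting.** The rollout model, the vote family, the budget and the use of a single price come from WZH. Shah et al. (2020) and Jain et al. (2022) find the expected sample size of prior-free mode identification. Huang et al. (2026) treat frequencies known up to relabeling, which is the precedent for our label-blind signal. Ota et al. (2026) give anytime-valid certificates, including for weighted votes. These works measure cost by expected rollout counts.

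**Sequential testing and large deviations.** The closest testing results constrain the tail of the sample size. Lalitha and Javidi (2020) treat two simple hypotheses under an exponential tail constraint, and Pan et al. (2021) treat composite hypotheses under a probabilistic one. In our problem each observation carries its own cost, the decision must be a vote, and one budget is shared across a population. Exponential delay penalties appear in change detection (Poor, 1998).

Stopping when the posterior risk falls below the sampling cost goes back to Schwarz (1962) and Kiefer and Sacks (1963). Rule (3) is its analogue for exponential cost. Lemma A.5 adapts Csiszár's (1984) argument for convex sets. Bracketing is a standard device from empirical process theory. The comeback cost is a hitting exponent of the kind studied by Collamore (1996).

## 5 Conclusion

We found the exact large-budget rate of sequential Boltzmann voting and a rule that attains it. It improves on the committed oracle rate even for policies that do not know the answer. The results concern leading exponents, and the rule assumes that the population is known. When the signal is partial and some queries are unsolvable, we determine the error on solvable queries only. The full gap to the ceiling in that case remains open.

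## A Proofs

Appendix A.1 collects the shared tools. Proposition 1 is proved in A.2, Theorem 1 in A.3, Theorems 2 and 3 in A.4, and Theorem 4 in A.5.

### A.1 Preliminaries: entropy estimates for the vote

We use convexity, the chain rule and Pinsker's inequality for relative entropy, together with the following standard bounds (Dembo & Zeitouni, 2010). For a nonzero finite measure $V$, a bounded function $g$ and a law $\Pi$ of $n$ rollouts,

$$D(\nu\|V)\ge-\log|V|,\qquad \int g\,d\nu\le D(\nu\|V)+\log\!\int e^g\,dV,\qquad D(\Pi\|V^{\otimes n})\ge nD\big(\tfrac1n\mathbb E_\Pi\widehat\nu_n\,\big\|\,V\big). \tag{5}$$

The map $\tau\mapsto w_\tau(a;\xi)$ is $e^{\tau_{\max}}|\xi|$-Lipschitz. Hence the strong law for the normalized weights holds uniformly in $\tau$.

For given rollouts, the temperatures that return a given answer form a $\sigma$-compact set. A Borel set with $\sigma$-compact sections has a Borel projection and a Borel selector (Kechris, 1995, Theorem 18.18). So $\mathcal V_n$ is measurable and (3) defines a policy.

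**A temperature grid.** For $0<\epsilon\le1$ let $\mathcal T_\epsilon:=\epsilon\mathbb Z\cap[0,\tau_{\max}]$. For a map $\beta:\mathcal T_\epsilon\to\mathcal A\setminus\{a\}$ put

$$\Gamma_{a,\beta}:=\{\xi:\ w_t(a;\xi)\le w_t(\beta(t);\xi)\text{ for all }t\in\mathcal T_\epsilon\}.$$

If $a\notin\mathcal W(\xi)$, then $\xi\in\Gamma_{a,\beta}$ for some $\beta$. Conversely, let $\nu\in\Gamma_{a,\beta}$ and $x_\tau:=\max_{a'\ne a}w_\tau(a';\nu)$. Since $w_t\le w_\tau\le e^\epsilon w_t$ for $t\le\tau\le t+\epsilon$, and $0\in\mathcal T_\epsilon$,

$$w_\tau(a;\nu)\le e^\epsilon x_\tau\quad\text{and}\quad x_\tau\ge1/K\qquad\text{for all }\tau. \tag{6}$$

**Lemma A.1 (Change of measure).** *If $D(\nu\|V)<\infty$ and $\delta>0$, then uniformly over events $B$,*

$$V^{\otimes n}(B)\ge e^{-n(D(\nu\|V)+\delta)}\big(\nu^{\otimes n}(B)-o(1)\big).$$

*Proof.* Restrict $B$ to the event $\sum_i\log\frac{d\nu}{dV}(Z_i)\le n(D(\nu\|V)+\delta)$. Its probability under $\nu^{\otimes n}$ tends to one by the law of large numbers. ∎

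**Lemma A.2 (Trimming).** *Let $0\le h\le1$, $\int h\,d\nu=1-\eta>0$ and $\nu':=h\nu/(1-\eta)$. With $H_2$ the binary entropy,*

$$(1-\eta)D(\nu'\|V)\le D(\nu\|V)+\eta\log|V|+H_2(\eta).$$

*Proof.* Write $\nu=(1-\eta)\nu'+\eta\nu''$. Applying $(x+y)\log(x+y)\ge x\log x+y\log y$ to the densities gives $D(\nu\|V)\ge(1-\eta)D(\nu'\|V)+\eta D(\nu''\|V)-H_2(\eta)$. Now use the first bound in (5). ∎

By *damping $a$* we mean taking $h=e^{-\epsilon}$ on rollouts with answer $a$, and $h=1$ elsewhere. This turns every inequality $\Delta_\tau(a;\nu)\le0$ into a strict one. By Lemma A.2, it raises each finite divergence by at most $o(1)$ as $\epsilon\to0$.

**Lemma A.3 (Persistence).** *If $\max_\tau\Delta_\tau(a;\nu)<0$, then under i.i.d. rollouts from $\nu$, the event that $a\notin\mathcal V_n$ for all $n$ has positive probability.*

*Proof.* Let $\mathcal A'\neq\emptyset$ be the answers other than $a$ that $\nu$ charges. By the uniform strong law,

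$$X_n:=\max_\tau\big[w_\tau(a;\widehat\nu_n)-\max_{a'\in\mathcal A'}w_\tau(a';\widehat\nu_n)\big]\to-\infty\quad\text{a.s.}$$

So $\sup_{n\ge0}X_n<j$ has positive probability for some integer $j\ge1$. Precede such a sequence by $j$ rollouts of each answer in $\mathcal A'$, which also has positive probability. During the prefix, $a$ has weight zero. Afterwards, each answer in $\mathcal A'$ has extra weight at least $j$. Thus $a$ always has negative margin at every temperature, and (1) applies. ∎

**Lemma A.4 (From the population to single queries).** *Let $g_\pi(q)\ge0$ be a measurable per-query loss, and let $G(b)$ be the infimum of $\mathbb E[g_\pi(q)]$ over the feasible policies of either class. Suppose $\limsup_b-\frac1b\log G(b)>\rho$. Then there are budgets $b_k\ge k$, policies $\pi_k$ and a set $\Omega$ of full measure such that every $q\in\Omega$ satisfies the following.*

*(i) For large $k$, $g_{\pi_k}(q)\le k^2e^{-\rho b_k}$ and $\mathbb E[e^{\gamma L_N}\mid q]\le k^2e^{\gamma b_k}$.*

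*(ii) Let $c:=c(\nu;q)>0$, $\eta>0$ and $n_k:=\lceil(1+\eta)b_k/c\rceil$. If $\pi_k$ is given the signal $s(q)$ and i.i.d. rollouts from $\nu$, then $\mathbb P[N>n_k]\to0$.*

*Proof.* Choose $\pi_k$ feasible at $b_k$ with mean loss at most $e^{-\rho b_k}$. Part (i) follows from Markov's inequality and the Borel–Cantelli lemma. For (ii), apply Lemma A.1 with $V=e^{\gamma\ell}P_q$ and average over the seed:

$$k^2e^{\gamma b_k}\ge\mathbb E[e^{\gamma L_{n_k}};N>n_k\mid q]\ge e^{n_k(\gamma c-\delta)}\big(\mathbb P_\nu[N>n_k]-o(1)\big).$$

Take $\delta$ so small that $(1+\eta)(\gamma c-\delta)>\gamma c$. ∎

**Lemma A.5 (Reduction to one rollout).** *Let $V_0,V_1,V_2$ be finite measures with densities $v_i$ with respect to $\mu$, and let $0<\alpha<1$. Let $\Gamma$ be some $\Gamma_{a,\beta}$ or the set of all finite measures. If*

$$H:=\int_{\{\widehat\nu_n\in\Gamma\}}(v_0^{\otimes n})^\alpha\min\{v_1^{\otimes n},v_2^{\otimes n}\}^{1-\alpha}\,d\mu^{\otimes n}>0,$$

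*then some $\nu\in\Gamma$ satisfies $\log H\le-nF(\nu)$, where $F(\nu):=\alpha D(\nu\|V_0)+(1-\alpha)\max_{j=1,2}D(\nu\|V_j)$.*

*Proof.* Hölder's inequality gives $H<\infty$. Let $\Pi$ have density $\varrho$ equal to the restricted integrand divided by $H$. Put $\nu:=\frac1n\mathbb E_\Pi\widehat\nu_n$, which lies in $\Gamma$ by linearity. For $j=1,2$, $\Pi$-almost surely,

$$\log H\le\alpha\log(v_0^{\otimes n}/\varrho)+(1-\alpha)\log(v_j^{\otimes n}/\varrho).$$

Both logarithms have $\Pi$-integrable positive parts. Integrate, and apply the last bound in (5). ∎

**Lemma A.6 (Break-even stopping).** *Assume (A1). Let $\psi_n\in[0,1]$ be any adapted process, and let $0<\alpha<1$ satisfy*

$$\limsup_n\tfrac1n\log\Phi_n\le0,\qquad\Phi_n:=\mathbb E[e^{\alpha\gamma L_n}\psi_n^{1-\alpha}].$$

*Let $0<\rho<\gamma\alpha/(1-\alpha)$ and $\lambda=e^{-(\gamma+\rho)b}$. For large $b$, the stopping time in (3) is feasible and $\mathbb E[\psi_N]\le e^{-\rho b}$.*

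*Proof.* Put $\zeta=\log(1/\lambda)$. On $\{N>n\}$ with $n\ge1$ we have $e^{\gamma L_n}<e^\zeta\psi_n$. This forces $n<\zeta/\gamma$ and $e^{\gamma L_n}\le e^{(1-\alpha)\zeta}e^{\alpha\gamma L_n}\psi_n^{1-\alpha}$. Conditioning on the query and the past,

$$\mathbb E[e^{\gamma L_N}]\le\sum_{n\ge0}\mathbb E[e^{\gamma L_{n+1}};N>n]\le m_+\Big(1+e^{(1-\alpha)\zeta}\sum_{1\le n<\zeta/\gamma}\Phi_n\Big)\le e^{(1-\alpha+o(1))\zeta}.$$

Feasibility follows because $(1-\alpha)(\gamma+\rho)<\gamma$. Finally, $\mathbb E[\psi_N]\le\lambda\mathbb E[e^{\gamma L_N}]\le e^{-\rho b}$. ∎

### A.2 Proofs for §3.1: the committed law

*Proof of Proposition 1.* ***Step 1 (upper bound on the error).*** The entropy form of Cramér's rate gives

$$I_\tau(q)=\min_{a\ne a^*}\ \sup_{\theta\ge0}\ -\log\mathbb E\big[\exp\{-\theta e^{\tau\phi_1}(\mathbf 1\{a_1=a^*\}-\mathbf 1\{a_1=a\})\}\mid q\big].$$

This is the rate used by WZH. It is measurable in $q$ and lower semicontinuous in $\tau$. For $\rho<r^{\rm ad}$ and almost every solvable $q$, we may thus pick the first $\tau$ in a countable dense set with $I_\tau(q)>\rho\ell_\gamma(q)$.

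Draw $n=\lceil(b-b_{\min})/\ell_\gamma(q)\rceil$ rollouts on each query. This is feasible because $M(q)^n\le M(q)e^{\gamma(b-b_{\min})}$. The Chernoff and union bounds give error at most $(K-1)e^{-\rho(b-b_{\min})}$ on solvable queries. Let $\rho\uparrow r^{\rm ad}$.

***Step 2 (a floor uniform in the action).*** Fix $q$ with $I^{\rm ad}(q)<\infty$, and $\delta>0$. For each $\tau$, damping yields $\nu$ with $\Delta_\tau(a^*;\nu)<0$ and $D(\nu\|P_q)\le I^{\rm ad}(q)+\delta$. By compactness, finitely many closed intervals cover $[0,\tau_{\max}]$, each with one such $\nu$ that works throughout. The uniform strong law and Lemma A.1 give $p_0>0$ with

$$\mathbb P[\widehat a_\tau(n)\ne a^*\mid q]\ge p_0\,e^{-n(I^{\rm ad}(q)+2\delta)}$$

for all $\tau$ and all large $n$. After decreasing $p_0$ this holds for all $n$, because all $n$ rollouts are wrong with positive probability.

***Step 3 (converse).*** Suppose $\limsup_b-\frac1b\log G^{\rm com}(b)>\rho$, and take a solvable $q$ in the set of Lemma A.4. By Markov's inequality, with probability at least $\frac12$ the committed count is at most $(\gamma b_k+\log(2k^2))/\log M(q)$. Step 2 then gives $\rho\le I^{\rm ad}(q)/\ell_\gamma(q)$. Hence $\rho\le r^{\rm ad}$. ∎

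### A.3 Proofs for §3.2: the sequential law

We first record a linear form of (2). For $0<\alpha<1$, the inequality $r(q_0,q_1,q_2)\ge\gamma\alpha/(1-\alpha)$ is equivalent to

$$\alpha D(\nu\|e^{\gamma\ell}P_{q_0})+(1-\alpha)\max_{j=1,2}D(\nu\|P_{q_j})\ge0\quad\text{whenever }q_1,q_2\text{ conflict at }\nu. \tag{7}$$

*Proof of Theorem 1.* ***Step 1 (converse).*** Suppose $\limsup_b-\frac1b\log G^{\rm seq}(b)>\rho$, and take $\pi_k$ and $\Omega$ from Lemma A.4. Fix $q_0\in\Omega$ and $q_1,q_2\in\Omega\cap\mathcal C$ with a common signal. Fix $\nu$ admissible in (2) with finite ratio. Run $\pi_k$ with that signal on rollouts from $\nu$. By Lemma A.4(ii) at $q_0$, it stops by time $n_k$ with probability tending to one. We claim that along a subsequence, for some $j\in\{1,2\}$ and $p_0>0$,

$$\mathbb P_\nu[N\le n_k,\ \widehat a\ne a^*(q_j)]\ge p_0.$$

If the two correct answers differ, every output misses one of them, and $p_0=\frac13$ works. Otherwise $a^*(q_1)\notin\mathcal W(\nu)$. In that case we first damp this answer, which raises the ratio arbitrarily little, and apply Lemma A.3.

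Lemmas A.1 and A.4(i) now give

$$k^2e^{-\rho b_k}\ge e^{-n_k(D(\nu\|P_{q_j})+\delta)}(p_0-o(1)).$$

Letting $k\to\infty$ and then $\delta,\eta\to0$ shows $\rho\le D(\nu\|P_{q_j})/c(\nu;q_0)$. Thus $\rho\le r^{\rm seq}$.

***Step 2 (reduction to a moment bound).*** For achievability we may assume $r^{\rm seq}>0$. Given $0<\rho<r^{\rm seq}$, choose $\alpha$ with $\rho<\gamma\alpha/(1-\alpha)<r^{\rm seq}$. Choose $\Omega$ of full measure on which (7) holds for all triples with a common signal. By Lemma A.6, it suffices to prove for every $\delta>0$ that

$$\mathbb E[e^{\alpha\gamma L_n}\psi_n^{1-\alpha}\mid s]\le C_\delta e^{\delta n}, \tag{8}$$

with $C_\delta$ independent of $n$ and of the signal value $s$. For almost every $s$, the conditional law of $q$ is carried by $\Omega_s:=\{q\in\Omega:s(q)=s\}$. Fix such an $s$.

***Step 3 (finitely many brackets).*** Fix a small $\epsilon$. Let $U_i$ be the measures from (A2) that bracket some query of $\Omega_s$, with densities $u_i$ with respect to their sum $\mu$. Let $f$ be the conditional density of $(Z_1,\dots,Z_n)$ given $s$. Let $f_a$ be the part of $f$ contributed by solvable queries with correct answer $a$. Almost everywhere,

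$$f\le\max_iu_i^{\otimes n},\qquad f_a\le\bar f_a:=\max_{i\in\mathcal I_a}u_i^{\otimes n},\qquad f\psi_n=\min_{a\in\mathcal V_n}\sum_{a'\ne a}f_{a'}.$$

Here $\mathcal I_a$ indexes the brackets of solvable queries in $\Omega_s$ with correct answer $a$, and an empty maximum is zero.

At a given sample, let $a$ maximize $\bar f_a$. If $a\in\mathcal V_n$, then $f\psi_n\le K\max_{a'\ne a}\min\{\bar f_a,\bar f_{a'}\}$. If $a\notin\mathcal V_n$, then $f\psi_n\le K\bar f_a$, and $\widehat\nu_n\in\Gamma_{a,\beta}$ for some $\beta$ by (1).

The left side of (8) equals $\int(e^{\gamma L_n}f)^\alpha(f\psi_n)^{1-\alpha}d\mu^{\otimes n}$. It is therefore at most $K$ times a sum of integrals $H$ as in Lemma A.5. The number of terms is bounded in terms of $m(\epsilon)$, $K$ and $|\mathcal T_\epsilon|$. In each term, $e^{-\gamma\ell}V_0$, $V_1$ and $V_2$ bracket queries $q_0\in\Omega_s$ and $q_1,q_2\in\Omega_s\cap\mathcal C$, and one of two cases holds:

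- (a) $a^*(q_1)\ne a^*(q_2)$, and $\Gamma$ is unrestricted;
- (b) $q_1=q_2$ has correct answer $a$, and $\Gamma=\Gamma_{a,\beta}$.

It remains to show $H\le e^{\delta n}$ once $\epsilon$ is small in terms of $(\delta,\alpha,m_+,K,\tau_{\max})$ alone.

***Step 4 (from brackets back to queries).*** Assume $H>1$. Lemma A.5 gives $\nu\in\Gamma$ with $\log H\le-nF(\nu)$, so $F(\nu)<0$. Each $|V_i|$ lies in $[1,m_++1]$, and the first bound in (5) yields

$$|D(\nu\|V_i)|\le C_0:=\frac{\log(m_++1)}{\min\{\alpha,1-\alpha\}},\qquad i=0,1,2.$$

Put $P_0^\circ:=e^{\gamma\ell}P_{q_0}$ and $P_j^\circ:=P_{q_j}$ for $j=1,2$. Then $P_i^\circ\le V_i$ and $|V_i-P_i^\circ|\le\epsilon$. So the set $E_i:=\{dP_i^\circ/dV_i<1-\sqrt\epsilon\}$ has $V_i(E_i)\le\sqrt\epsilon$. Apply the second bound in (5) with $g=\frac12\log(1/\epsilon)\mathbf 1_{E_i}$. For $E:=E_0\cup E_1\cup E_2$ this gives

$$\nu(E)\le\eta:=\frac{6\,(C_0+\log(m_++2))}{\log(1/\epsilon)}.$$

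In case (a), take $h=\mathbf 1_{E^c}$. In case (b), further multiply $h$ by $\theta:=e^{-\epsilon}(1-\eta Ke^{\tau_{\max}})$ on rollouts with answer $a$. For small $\epsilon$ we have $\theta>0$. By (6), at each $\tau$ the strongest rival of $a$ under $h\nu$ has weight at least

$$x_\tau-\eta e^{\tau_{\max}}\ \ge\ \theta e^\epsilon x_\tau\ \ge\ w_\tau(a;h\nu).$$

In both cases, then, $q_1$ and $q_2$ conflict at the normalization $\nu'$ of $h\nu$.

Moreover $\int h\,d\nu\ge\theta(1-\eta)\to1$ as $\epsilon\to0$. Since $\nu'(E)=0$, Lemma A.2 gives

$$D(\nu'\|P_i^\circ)\le D(\nu'\|V_i)-\log(1-\sqrt\epsilon)\le D(\nu\|V_i)+o(1),$$

where $o(1)$ depends only on $(\epsilon,\alpha,m_+,K,\tau_{\max})$. Applying (7) to $\nu'$ shows $F(\nu)\ge-\delta$ for small $\epsilon$. Hence $H\le e^{\delta n}$, which proves (8). ∎

### A.4 Proofs for §3.3: comparison with the committed rate

*Proof of Theorem 2.* Queries with a common signal are relabelings of one query $q$, and they share $I_\tau(q)$ and $\ell_\gamma(q)$. If $q_1,q_2$ conflict at $\nu$, then at every $\tau$ one of their correct answers has nonpositive margin. So the numerator in (2) is at least $I^{\rm ad}(q)$. The denominator equals $\ell_\gamma(q)-\frac1\gamma D(\nu\|\widetilde P_{q_0})$. This proves $r^{\rm seq}\ge r^{\rm ad}$.

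Suppose equality holds under the additional conditions. There are finitely many triples, so one of them has $r(q_0,q_1,q_2)=I^{\rm ad}(q)/\ell_\gamma(q)\in(0,\infty)$. Let $\tau$ be the temperature in the hypothesis. Along a subsequence of a minimizing sequence, for a fixed $j$,

$$D(\nu_k\|\widetilde P_{q_0})\to0,\qquad D(\nu_k\|P_{q_j})\to I_\tau(q),\qquad\Delta_\tau(a^*(q_j);\nu_k)\le0.$$

Let $a$ be the unique winner of $\widetilde P_{q_0}$ at $\tau$. By Pinsker's inequality, its margin under $\nu_k$ has a positive limit. So $a\ne a^*(q_j)$, and for a small fixed $\eta>0$ and large $k$, it still wins under $(1-\eta)\nu_k+\eta P_{q_j}$. Convexity gives $I_\tau(q)\le(1-\eta)I_\tau(q)$, a contradiction. ∎

*Proof of Theorem 3.* ***Step 1 (removing the lengths).*** Let $x$ be the answer marginal of $\nu$, and put $D_i:=D(x\|p_{q_i})$. Conflict depends only on $x$. By the chain rule and the Gibbs variational principle, the left side of (7) is minimized for fixed $x$ by the law proportional to $(e^{\alpha\gamma\ell}\mu_0)\otimes x$. Thus (7) becomes

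$$S:=\alpha D_0+(1-\alpha)\max\{D_1,D_2\}\ge\Lambda(\alpha\gamma)\quad\text{at every conflict }x. \tag{9}$$

As $\tau_{\max}=0$, at most one answer is electable. We may therefore assume that $a^*(q_1)$ is not the unique mode of $x$.

***Step 2 (a lower bound on $S$).*** Restrict to queries with $I_0(q)\ge I$. Then $D_1\ge I$, so $S\ge I$ whenever $D_0\ge I$.

If $D_0<I$, then $a:=a^*(q_0)$ is the unique mode of $x$ and differs from $a':=a^*(q_1)$. With $d:=\sqrt{1-e^{-I}}$,

$$\sqrt{p_{q_0}(a)}-\sqrt{p_{q_0}(a')}\ge d,\qquad\sqrt{p_{q_1}(a')}-\sqrt{p_{q_1}(a)}\ge d.$$

Adding these and using Cauchy–Schwarz gives $\|\sqrt{p_{q_0}}-\sqrt{p_{q_1}}\|_2^2\ge2d^2$. Equivalently, $\sum\sqrt{p_{q_0}p_{q_1}}\le e^{-I}$. By Jensen's inequality, $D_0+D_1\ge2I$. Since $D_0<D_1$ here, in all cases

$$S\ge\min\{1,2(1-\alpha)\}\,I. \tag{10}$$

***Step 3 (parts (i) and (ii)).*** Write $\rho=\gamma\alpha/(1-\alpha)$. Then $\rho\le r^*$ if and only if $\Lambda(\alpha\gamma)\le I$. For $q_0=q_1=q_2=q$, the infimum of $S$ is $I_0(q)$. So (9) gives $r^{\rm seq}\le r^*$.

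By convexity, $\Lambda(\alpha\gamma)\le\alpha\Lambda(\gamma)=(1-\alpha)I\rho/r^{\rm ad}$. Hence (10) implies (9) whenever $\rho\le\min\{r^*,2r^{\rm ad}\}$. At $\rho=r^{\rm ad}$ the same bound gives $\Lambda(\alpha\gamma)<I$, so $r^{\rm ad}<r^*$. This proves (i). For (ii), take $\alpha=J/\gamma\le\frac12$ in (10).

***Step 4 (part (iii)).*** Let $a\ne a^*(q_1)$ be a mode of $x$. Replacing $q_0$ by a relabeling that minimizes $D_0$ can only lower $S$. By the rearrangement inequality, we may choose it with correct answer $a$. Then $D_0\le D_1$, and

$$S\ge\bar\alpha D_0+(1-\bar\alpha)D_1\ge-\log\sum_iy_iy'_{\sigma(i)}.$$

Here $y_i=p_i^{\bar\alpha}$ and $y_i'=p_i^{1-\bar\alpha}$, the $p_i$ are sorted decreasingly, and $\sigma$ is a permutation with $\sigma(1)\ne1$.

Lowering $y_1$ to $y_2$ and $y'_1$ to $y'_2$ reduces the sum by at most $(y_1-y_2)y_2'+(y_1'-y_2')y_2$. By rearrangement, what remains is at most $2p_2+\sum_{i\ge3}p_i$. So the sum is at most the bracket in (4).

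Equality holds throughout if $q_2=q_0$, if $q_1$ swaps the top two answers, and if $x\propto p_{q_0}^{\bar\alpha}p_{q_1}^{1-\bar\alpha}$. Indeed, then $D_1\ge D_0$, with equality when $\bar\alpha=\frac12$. Thus (9) holds for all triples exactly when the left side of (4) is at most one. That side increases continuously and strictly from $e^{-I}$ to $e^{\Lambda(\gamma)}$ on $[0,1]$. ∎

### A.5 Proofs for §3.4: the gap to the sequential ceiling

At a fixed query write $P=P_q$ and $\mathcal D=\mathcal D_q$. The functional $\mathcal D$ is convex and positively homogeneous, hence subadditive. For a measure $\chi$, let $\chi^*$ be its restriction to rollouts with the correct answer.

*Proof of Theorem 4.* ***Step 1 (converse).*** Suppose the upper limit of the normalized log gap exceeds $\rho$. Apply Lemma A.4 to the loss

$$g_\pi(q)=\mathbb P[T<\infty\mid q]-\mathbb P[\widehat a=a^*\mid q]\ \ge\ \mathbb P[N<T<\infty\mid q].$$

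Fix $q\in\Omega$. Take $\nu$ and $\xi$ with finite divergences, $c(\nu;q)>0$, $a^*\notin\mathcal W(\nu)$ and $a^*\in\mathcal W(\nu+\xi)$. The last condition is open, so after slight damping we may assume $\max_\tau\Delta_\tau(a^*;\nu)<0$.

Draw $n_k$ rollouts from $\nu$, followed by $n_k':=\lceil n_k|\xi|\rceil$ rollouts from $\xi/|\xi|$. By Lemmas A.3 and A.4(ii) and the law of large numbers, the event $\{N\le n_k<T\le n_k+n_k'\}$ has probability at least some $p_0>0$ for large $k$. The argument of Lemma A.1, applied to both blocks, gives

$$k^2e^{-\rho b_k}\ge e^{-n_k(D(\nu\|P)+\mathcal D(\xi)+\delta)}(p_0-o(1)).$$

Hence $\rho\le r^{\rm full}(q)$ for every $q\in\Omega$.

***Step 2 (the stopping rule).*** Use the stopping time in (3) with $\psi_n:=\mathbf 1\{n<T\}\,\mathbb P[T<\infty\mid\mathcal F_n]$, and return $a^*$ when possible. Then $N\le T$, and the gap equals $\mathbb E[\psi_N]$.

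Fix $\rho>0$ and $\alpha=\rho/(\rho+\gamma)$. By Lemma A.6, it suffices to prove (8) uniformly over queries with $r^{\rm full}(q)\ge\rho$. For solvable $q$ we have $\psi_n\le\mathbf 1\{a^*\notin\mathcal V_n\}$, which is the risk in (3) under the full signal. Steps 3 and 4 of Appendix A.3 then apply.

Now let $q$ be unsolvable. The condition $r^{\rm full}(q)\ge\rho$ says that

$$F(\nu,\xi):=\alpha D(\nu\|e^{\gamma\ell}P)+(1-\alpha)\big[D(\nu\|P)+\mathcal D(\xi)\big]\ge0 \tag{11}$$

whenever $a^*\notin\mathcal W(\nu)$ and $a^*\in\mathcal W(\nu+\xi)$.

***Step 3 (reduction to two measures).*** For $t\in\mathcal T_\epsilon$ let

$$\Gamma_t^+:=\{\chi:\ e^\epsilon w_t(a^*;\chi)\ge w_t(a;\chi)\text{ for all }a\}.$$

By (1), if $a^*\in\mathcal V_j$ then $\widehat\nu_j\in\Gamma_t^+$ for some $t$. Fix $t$, $\beta$ and a horizon $n'>n$. Let $T'$ be the first $j>n$ with $\widehat\nu_j\in\Gamma^+_t$, and put $g:=\mathbb P[T'\le n'\mid\mathcal F_n]$. By a union bound and monotone convergence in $n'$, it suffices to show

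$$H:=\mathbb E[e^{\alpha\gamma L_n}g^{1-\alpha};\ \widehat\nu_n\in\Gamma_{a^*,\beta}\mid q]\le e^{\delta n}$$

for $\epsilon$ small in terms of $(\delta,\rho,\gamma,m_+,K,\tau_{\max})$.

Assume $H>1$, and define a law $\Pi$ as follows. The first $n$ rollouts have law $\Pi^{(n)}$, whose density with respect to $P^{\otimes n}$ is the restricted integrand divided by $H$. The remaining $n'-n$ rollouts are drawn from $P$ conditioned on $T'\le n'$. Taking logarithms of the density and integrating, as in Lemma A.5,

$$-\log H=\alpha D\big(\Pi^{(n)}\|(e^{\gamma\ell}P)^{\otimes n}\big)+(1-\alpha)\big[D(\Pi^{(n)}\|P^{\otimes n})+\mathbb E_\Pi\log(1/g)\big].$$

Put $\nu:=\frac1n\mathbb E_\Pi\widehat\nu_n$ and $\xi:=\frac1n\mathbb E_\Pi[\widehat\nu_{T'}-\widehat\nu_n]$. Then $\nu\in\Gamma_{a^*,\beta}$ and $\chi:=\nu+\xi\in\Gamma_t^+$.

The quantity $\log(1/g)$ is the divergence of the conditioned continuation from the unconditioned one. Let $\Pi_j$ be the conditional law of $Z_j$ given the past. The chain rule and Jensen's inequality give

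$$\mathbb E_\Pi\log(1/g)\ge\sum_{j=n+1}^{n'}\mathbb E_\Pi\big[\mathbf 1\{T'\ge j\}D(\Pi_j\|P)\big]\ge\mathcal D(n\xi).$$

Together with (5), this yields $\log H\le-nF(\nu,\xi)$. In particular $F(\nu,\xi)<0$. So both $D(\nu\|P)+\mathcal D(\xi)$ and $|D(\nu\|e^{\gamma\ell}P)|$ are at most the constant $C_0$ of Appendix A.3.

***Step 4 (the comeback has bounded mass).*** Since $q$ is unsolvable and $c(P;q)\ge1$, taking $\nu=P$ in the definition of $r^{\rm full}$ gives $\kappa(P;q)\ge\rho$. With $p=|P^*|$ we have $\mathcal D(\rho P^*)=\rho p\log(1/p)<\rho$. Hence $a^*\notin\mathcal W(P+\rho P^*)$. The strongest rival has weight at least $1/K$, so

$$\Delta_\tau(a^*;P)\le-d\quad\text{for all }\tau,\qquad d:=\frac{\rho}{(1+\rho)K}.$$

On the other hand, $\Delta_t(a^*;\chi/|\chi|)\ge-(e^\epsilon-1)e^{\tau_{\max}}\ge-d/2$ for small $\epsilon$. Margins are $e^{\tau_{\max}}$-Lipschitz in the $L^1$ norm of the measure. Pinsker's inequality and subadditivity therefore give

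$$\tfrac18d^2e^{-2\tau_{\max}}|\chi|\le\mathcal D(\chi)\le C_0.$$

Thus $|\chi|$ is bounded uniformly in $q$, $n$ and $n'$.

***Step 5 (removing the grid).*** Damp $a^*$ by $e^{-\epsilon}$ to get $\nu'=h\nu/z$, with $z\in[e^{-\epsilon},1]$. Set $\xi':=(\xi+3\epsilon\chi^*)/z$. By (6), $a^*\notin\mathcal W(\nu')$.

The measure $z(\nu'+\xi')$ agrees with $\chi$ on wrong answers and dominates $(e^{-\epsilon}+3\epsilon)\chi^*$ on the correct one. Since $e^{-\epsilon}+3\epsilon>e^\epsilon$ and $0\ne\chi\in\Gamma_t^+$, we get $a^*\in\mathcal W(\nu'+\xi')$.

Lemma A.2 gives $\mathcal D(\chi^*)\le\mathcal D(\chi)+|\chi|\log2$, which is uniformly bounded by Step 4. Hence $\mathcal D(\xi')\le\mathcal D(\xi)+O(\epsilon)$. Applying Lemma A.2 to the other two divergences and using (11),

$$0\le F(\nu',\xi')\le F(\nu,\xi)+o(1)$$

uniformly as $\epsilon\to0$. So $H\le e^{\delta n}$ for small $\epsilon$, which proves (8) and the theorem. ∎
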